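# A Short Proof of the Identification of Moments of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of the individual causal effect describe how the response to a treatment varies over a population. Kawakami and Tian (2025) showed that, under exogeneity and monotonicity, these moments are explicit integrals of observable distribution functions. Their proof rests on an earlier identification theorem for joint counterfactual probabilities. We give a self-contained proof of a few lines, which integrates the positive part of a difference of two indicators in two orders. It uses no densities, quantile functions or couplings, and it applies equally to product moments and central moments.

## 1 Introduction

The *moments* of the causal effect $Y_1-Y_0$ measure heterogeneity that its average conceals. They are harder to identify than the average, because $Y_0$ and $Y_1$ are never observed on the same subject. Heckman et al. (1997) treated the variance under rank invariance. Kawakami and Tian (2025, Theorem 1) expressed the $m$-th moment, for every $m$, through $m$-fold integrals of conditional cumulative distribution functions (CDFs).

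Later work has widened the theory. Kawakami and Tian (2026) identify general expectations $\mathbb E[g(Y_1,Y_0)]$ under comonotonicity, and Hashimoto et al. (2026) study what marginal moments alone reveal. The routes to the $m$-fold formula that we know of all pass through a general theorem on the joint law of the potential outcomes. This leads to our first question:

> (**Question 1**). *"Can the moment formula be read off directly from the assumptions?"*

It can. For a single subject, the formula computes the volume of a cube. The indicator of that cube is the positive part of a difference of just two threshold indicators, whatever the value of $m$. Under monotonicity, this difference cannot be positive for one subject and negative for another. Taking the positive part therefore commutes with averaging over subjects, and the formula follows.

Kawakami and Tian (2025, Theorem 3) also identify product moments, so we ask:

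> (**Question 2**). *"Does the same argument cover a product of two causal effects?"*

It does, with a rectangle in place of the cube. Both theorems are due to Kawakami and Tian, and our contribution is the shorter derivation. Section 3.3 credits its ingredients, and Appendix A contains the complete proofs.

## 2 Notations and Backgrounds

We write $\mathbb I(\cdot)$ for an indicator, $t_+=\max\{t,0\}$, $t_+^m=(t_+)^m$, and $\boldsymbol y=(y_1,\dots,y_m)$. The interval $(s,t]$ is empty when $t\le s$.

**Structural causal models.** We work in the structural causal model (SCM) $\mathcal M$ given by
$$Y:=f_Y(X,U_Y),\qquad X:=f_X(U_X),$$
where $Y$ is real-valued and $U_Y$ takes values in a totally ordered set. The potential outcome under treatment $x$ is $Y_x=f_Y(x,U_Y)$. We put $F_x(y)=\mathbb P(Y<y\mid X=x)$.

Integrals are Lebesgue integrals. The outcome domain $\Omega_Y$ is understood to contain the segment between any two potential outcomes of a subject, as is implicit in Lemma 1 of Kawakami and Tian (2025). Any interval containing all outcomes will do, bounded or not.

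**Identification assumptions.** The hypotheses are those of Kawakami and Tian (2025), with their numbering.

**Assumption 1** (Exogeneity). *Each $Y_x$ is independent of $X$.*

**Assumption 2** (Monotonicity over $f_Y$). *Each map $u\mapsto f_Y(x,u)$ is monotone on a set of $\mathbb P_{U_Y}$-measure one. The direction, nondecreasing or nonincreasing, is the same for all $x$.*

Since $Y=Y_x$ when $X=x$, Assumption 1 gives
$$F_x(y)=\mathbb E[\mathbb I(Y_x<y)].\tag{1}$$
If $\mathbb P(X=x)=0$, this is the version of the conditional CDF that is meant.

## 3 Moments of Causal Effects

This section answers (**Question 1**).

### 3.1 Definition of the moments of causal effects

**Definition 1.** *For an integer $m\ge1$, let $\mu^{(m)}=\mathbb E[(Y_1-Y_0)^m]$, and let*
$$S^{(m)}(i,j)=\int_{\Omega_Y^m}\Big(\min_{1\le p\le m}F_j(y_p)-\max_{1\le p\le m}F_i(y_p)\Big)_+\,d\boldsymbol y .$$

The integrals $S^{(m)}(i,j)$ depend only on the law of $(X,Y)$. Two examples show why they are related to $\mu^{(m)}$ and what can break the relation.

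**Example 1.** (A single subject) Let $Y_0=c_0$ and $Y_1=c_1$ be constants. The integrand of $S^{(m)}(1,0)$ is
$$\big(\mathbb I(c_0<\min_p y_p)-\mathbb I(c_1<\max_p y_p)\big)_+ .$$
This is the indicator of the cube $(c_0,c_1]^m$, so $S^{(m)}(1,0)=(c_1-c_0)_+^m$.

**Example 2.** (Cancellation) Let $Y_0=U_Y$ and $Y_1=1-U_Y$, with $U_Y$ uniform on $(0,1)$ and independent of $X$. Then $F_0=F_1$, so $S^{(2)}(1,0)=S^{(2)}(0,1)=0$, although $\mu^{(2)}=1/3$. Here Assumption 2 fails. The difference $\mathbb I(Y_0<\frac12)-\mathbb I(Y_1<\frac12)$ takes both values $+1$ and $-1$, and they cancel in the average.

### 3.2 Identification of the moments of causal effects

The only role of monotonicity is to exclude such cancellation.

**Lemma 1** (No cancellation). *Under SCM $\mathcal M$ and Assumption 2, fix treatments $i,j$ and real numbers $a,b$. Then $D=\mathbb I(Y_j<a)-\mathbb I(Y_i<b)$ is either almost surely nonnegative or almost surely nonpositive. In particular, $\mathbb E[D_+]=(\mathbb E[D])_+$.*

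The remaining hypothesis serves only to rule out $\infty-\infty$.

**Assumption 3** (Finiteness of integrals). *The moment $\mu^{(m)}$ is finite, and so is $\int_{\Omega_Y^m}\mathbb P(Y_j<y_p\le Y_i\text{ for all }p)\,d\boldsymbol y$ for $(i,j)=(1,0)$ and $(0,1)$.*

**Theorem 1** (Kawakami and Tian, 2025, Theorem 1). *Let $m\ge 1$. If SCM $\mathcal M$ satisfies Assumptions 1, 2 and 3, then*
$$\mu^{(m)}=S^{(m)}(1,0)+(-1)^mS^{(m)}(0,1).\tag{2}$$

The right-hand side is the quantity they call $\sigma^{(m)}$. The outcomes may be continuous, discrete or mixed, and $Y_0$ and $Y_1$ need not have finite moments themselves.

**Remark.** Without Assumption 2, we still have $\mathbb E[D_+]\ge(\mathbb E[D])_+$. The same proof then gives $\mu^{(m)}\ge\sigma^{(m)}$ for even $m$ under exogeneity alone. This recovers the classical comonotone lower bound (Dall'Aglio, 1956; Cambanis et al., 1976), which appears for bounded potential outcomes in Kawakami and Tian (2026, Corollary 1).

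### 3.3 Comparison with earlier proofs

**Probabilities of causation.** The original proof writes $\mu^{(m)}$ in terms of probabilities of $2m$ simultaneous inequalities. It then evaluates them by citing Theorem 5.2 of Kawakami et al. (2024). That theorem is stated for chains of events $Y_{x_{p-1}}<y_p\le Y_{x_p}$, and for potential outcomes having densities with a common support (their Assumption 4.5).

It must therefore be adapted to the repeated treatment pair $(0,1)$ and to outcomes with atoms. Atoms already occur in simulation (A) of Kawakami and Tian (2025), where $\mathbb P(Y_1=0)=1/2$. In our proof, Lemma 1 replaces both the cited theorem and these adaptations.

**Comonotonicity.** A second route uses Proposition 3 and Theorem 1 of Kawakami and Tian (2026). One first represents $Y_0$ and $Y_1$ as increasing functions of a common uniform variable. One then identifies their joint CDF with the upper Fréchet–Hoeffding bound, or equivalently with the quantile coupling (Dhaene et al., 2002, Theorem 2).

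This identifies more than moments, but obtaining Eq. (2) from it still requires an interchange of integrals. Our proof needs only that interchange and Lemma 1, and it omits both representation steps.

**Origin of the ingredients.** Writing a power as the volume of a cube is the idea of Lemma 1 of Kawakami and Tian (2025). Its one-dimensional form is classical (Vallender, 1973). Our Lemma 1 expresses the familiar fact that level sets of comonotone functions are nested (Denneberg, 1994; Dhaene et al., 2002). Its case $a=b$ is the property used to identify the probability of necessity and sufficiency (Tian and Pearl, 2000; Kawakami et al., 2024). Kernels of the form $(F_0(a)-F_1(b))_+$ also occur in formulas for transport distances on the line (Bobkov and Ledoux, 2019).

The saving here comes from reducing the $2m$ inequalities to two *before* taking expectations. After that, one comparison of two indicators suffices. None of the results just cited is assumed in Appendix A.

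## 4 Product Moments of Causal Effects

This section answers (**Question 2**).

### 4.1 Definition of the product moments of causal effects

**Definition 2.** *For treatments $i,j,k,h$, let $\rho_{i,j;k,h}=\mathbb E[(Y_i-Y_j)(Y_k-Y_h)]$, and let*
$$S(i,j;k,h)=\int_{\Omega_Y^2}\Big(\min\{F_j(y_1),F_h(y_2)\}-\max\{F_i(y_1),F_k(y_2)\}\Big)_+\,d\boldsymbol y .$$

### 4.2 Identification of the product moments of causal effects

**Assumption 4** (Finiteness of integrals). *For all $i,j,k,h$, both $\rho_{i,j;k,h}$ and $\int_{\Omega_Y^2}\mathbb P(Y_j<y_1\le Y_i,\ Y_h<y_2\le Y_k)\,d\boldsymbol y$ are finite.*

**Theorem 2** (Kawakami and Tian, 2025, Theorem 3). *If SCM $\mathcal M$ satisfies Assumptions 1, 2 and 4, then*
$$\rho_{i,j;k,h}=S(i,j;k,h)-S(j,i;k,h)-S(i,j;h,k)+S(j,i;h,k).\tag{3}$$

**Remark.** Central moments and covariances need no separate proof. If the $Y_x$ are integrable, replacing $f_Y(x,u)$ by $f_Y(x,u)-\mathbb E[Y_x]$ preserves Assumptions 1 and 2. Under the finiteness assumptions for the centered outcomes, Eqs. (2) and (3) thus give the central quantities, with $F_x(y+\mathbb E[Y\mid X=x])$ in place of $F_x(y)$ and $\mathbb R$ in place of $\Omega_Y$.

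## 5 Conclusion

The identification formula for the moments of causal effects is the population average of a volume formula that holds for each subject. Monotonicity prevents cancellation in this average, and exogeneity makes the result observable. Tonelli's theorem is the only outside tool required.

## Appendix A: Proofs

**Lemma 1.** *Under SCM $\mathcal M$ and Assumption 2, $D=\mathbb I(Y_j<a)-\mathbb I(Y_i<b)$ is either almost surely nonnegative or almost surely nonpositive. In particular, $\mathbb E[D_+]=(\mathbb E[D])_+$.*

*Proof.* Off a null set, the two indicators are monotone functions of $U_Y$ in the same direction. As a pair, they cannot take both values $(1,0)$ and $(0,1)$ there, since one would rise while the other falls. So $D$ omits either $-1$ or $+1$. Both $\mathbb E[D_+]$ and $(\mathbb E[D])_+$ equal $\mathbb E[D]$ in the first case and $0$ in the second. $\square$

**Theorem 1.** *If SCM $\mathcal M$ satisfies Assumptions 1, 2 and 3, then $\mu^{(m)}=S^{(m)}(1,0)+(-1)^mS^{(m)}(0,1)$.*

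*Proof.* Let
$$D(\boldsymbol y)=\mathbb I(Y_0<\min_p y_p)-\mathbb I(Y_1<\max_p y_p).$$
Its positive part is the indicator that $\boldsymbol y$ lies in the cube $(Y_0,Y_1]^m$, whose volume is $(Y_1-Y_0)_+^m$. Its mean is $\min_pF_0(y_p)-\max_pF_1(y_p)$, by Eq. (1) and because CDFs are nondecreasing. Tonelli's theorem and Lemma 1 therefore give
$$\mathbb E\big[(Y_1-Y_0)_+^m\big]=\int_{\Omega_Y^m}\mathbb E[D(\boldsymbol y)_+]\,d\boldsymbol y=\int_{\Omega_Y^m}\big(\mathbb E[D(\boldsymbol y)]\big)_+\,d\boldsymbol y=S^{(m)}(1,0).$$
The same holds with $0$ and $1$ exchanged, and both quantities are finite by Assumption 3. Now take expectations in $t^m=t_+^m+(-1)^m(-t)_+^m$ with $t=Y_1-Y_0$. $\square$

**Theorem 2.** *If SCM $\mathcal M$ satisfies Assumptions 1, 2 and 4, then Eq. (3) holds.*

*Proof.* Let
$$D(\boldsymbol y)=\min\{\mathbb I(Y_j<y_1),\mathbb I(Y_h<y_2)\}-\max\{\mathbb I(Y_i<y_1),\mathbb I(Y_k<y_2)\}.$$
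Its positive part is the indicator of the rectangle $(Y_j,Y_i]\times(Y_h,Y_k]$.

Fix $\boldsymbol y$. By Lemma 1, the two indicators in each pair are almost surely ordered. So the minimum is almost surely the one with the smaller mean, and the maximum is almost surely the one with the larger mean. Hence Lemma 1 applies to $D(\boldsymbol y)$ itself, and by Eq. (1), $\mathbb E[D(\boldsymbol y)_+]=(\mathbb E[D(\boldsymbol y)])_+$ is the integrand of $S(i,j;k,h)$. Tonelli's theorem gives
$$\mathbb E\big[(Y_i-Y_j)_+(Y_k-Y_h)_+\big]=S(i,j;k,h)$$
for all $i,j,k,h$, and these quantities are finite by Assumption 4. Writing each factor of $(Y_i-Y_j)(Y_k-Y_h)$ as $t=t_+-(-t)_+$ and expanding yields Eq. (3). $\square$
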